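# A $2^n$ lower bound for unsatisfiable cores in two-variable-per-constraint integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Over the reals, a minimally unsatisfiable set of linear inequalities in $n$ variables has at most $n+1$ members. Nelson showed that if each inequality has at most two variables, the set has one of seven shapes. We show that over the integers the two-variable restriction does not reduce the worst-case size at all, and that every connected graph occurs. For every connected graph on $n\ge2$ vertices we construct $2^n$ inequalities on its edges which are minimally unsatisfiable over the integers. By Doignon's theorem this number cannot be exceeded, even with unrestricted inequalities. For any $0<\varepsilon<1$, the inequalities can be taken in the form $x\le ay+c$ with $|a-1|<\varepsilon$, with coefficients of length polynomial in $n$ and $\log(1/\varepsilon)$. With $n$ integer and $d$ real variables, the largest minimally unsatisfiable set of two-variable inequalities has exactly $(d+1)2^n$ members.

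## Introduction

Suppose that a program verifier finds some linear inequalities to be contradictory over the integers. How many of them must it cite? For example, the conditions

$$|x-2y-1|<x+1,\qquad 3|x-2z|<x+2,\qquad 3|x-2y-1|<5-x,\qquad |x-2z|<4-x$$

amount to eight linear inequalities, none with more than two variables. They force $x\in\{0,1,2,3\}$. These values are excluded by the first, second, third and fourth condition respectively, because the quantity inside the absolute value is odd. If any one of the eight inequalities is deleted, there is a solution in which that quantity is $\pm1$ and the other is $0$. So all eight are needed, whereas a contradiction among three real variables never needs more than four.

We call a linear inequality a *constraint*, and a *two-variable constraint* if at most two variables occur in it. A set of constraints is *minimally unsatisfiable*, or a *core*, if it has no solution but each proper subset has one. The *graph* of a set of two-variable constraints has a vertex for each variable which occurs, and an edge for each pair which occur together.

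Nelson [10] classified the cores of two-variable constraints over the reals. Helly's theorem limits a core on $n$ variables to $n+1$ constraints. From this he deduced that all but at most two of the variables occur in exactly two constraints, and that only seven shapes are possible. This sparseness is the reason his algorithm needs only logarithmically many rounds. He also proposed using the algorithm as a partial test for unsatisfiability over the integers. We ask how much of the structure behind it survives there.

For unrestricted constraints, Doignon [4], Bell [2] and Scarf [12] showed that an integer core has at most $2^n$ members. With $d$ further real variables the bound is $(d+1)2^n$; see Hoffman [7] and Averkov and Weismantel [1]. The standard example attaining $2^n$ is

$$\sum_{i\in I}x_i+\sum_{i\notin I}(1-x_i)\ge1\qquad (I\subseteq\{1,\dots,n\}),\tag{1}$$

in which every constraint contains every variable. At the other extreme are the constraints $x\le y+c$ studied by Pratt [11]. Once the constants are rounded down, their integer cores are negative cycles, and have at most $n$ members.

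General two-variable systems lie between these extremes. They can be solved over the reals in strongly polynomial time [6, 9], while Lagarias [8] showed that the integer problem is NP-complete. These results do not determine the size of a core, and I know of no earlier superpolynomial lower bound for it.

We show that two-variable cores can have exactly $2^n$ members. The graph may be any connected graph on $n\ge2$ vertices, even a path. The constraints may all have the form $x\le ay+c$ with $a$ within a prescribed $\varepsilon$ of $1$, so an arbitrarily small relaxation of Pratt's form raises the maximum from $n$ to $2^n$. The coefficients have length polynomial in $n$ and $\log(1/\varepsilon)$. We also show that two-variable constraints attain the mixed bound $(d+1)2^n$ for all $n$ and $d$.

These are bounds in terms of the number of variables, and they do not bound running time in terms of input length. They do apply to any procedure which collects constraints until it has a contradiction: on our examples it must collect all of them.

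The proof has two parts. We first build a core in which each constraint involves one distinguished variable and one of $n-1$ linear forms. We then choose a basis of the integer lattice in which, after a small perturbation, each constraint involves two coordinates. The first part refines the familiar doubling argument behind (1), which is also used in [1]. The basis in the second part comes from the lifting construction of Sloane, Vaishampayan and Costa [14]. The existence of lattice bases approximating $n-1$ given directions goes back to Davenport; see Cassels [3, Chapter I].

## 1. The Construction

Let $F$ be a finite nonempty family of rational affine functions on $\mathbb R^m$, and let $P(F)$ be the set of points at which all of them are nonnegative. We call $F$ *tight* if there are points $p_f\in\mathbb Z^m$ for $f\in F$, called *witnesses*, such that:

- (T1) $f(p_f)=0$, and $g(p_f)>0$ for every other $g\in F$;
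- (T2) $P(F)$ is bounded;
- (T3) the witnesses are the only integer points of $P(F)$.

If $F$ is tight, the constraints $f>0$ form a core over the integers. So do the constraints $f\ge\delta$, where $\delta$ is the least of the numbers $g(p_f)$ with $g\ne f$. Tightness is preserved by positive rational scaling of the functions, and by affine changes of variables which map $\mathbb Z^m$ onto itself.

The usual way to double a core is to take two copies and add a variable $t$, which relaxes one copy when $t=1$ and the other when $t=0$. This puts $t$ into every constraint. The next proposition lets us leave $t$ out of any constraint which the other copy's witnesses already satisfy strictly.

**Proposition.** *Let $F,F'$ be tight families on $\mathbb R^m$, with witness sets $W,W'$. Let $E\subseteq F$ and $E'\subseteq F'$ be nonempty. Suppose that the members of $F\setminus E$ are positive on $W'$, and the members of $F'\setminus E'$ are positive on $W$. Let $M$ be an integer exceeding $|h(p)|$ for all $h\in E\cup E'$ and $p\in W\cup W'$. Add $Mt$ to each member of $E$ and $M(1-t)$ to each member of $E'$. Then the resulting $|F|+|F'|$ functions form a tight family on $\mathbb R^{m+1}$, with witness set $(W\times\{0\})\cup(W'\times\{1\})$.*

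*Proof.* At a point $(p,0)$ with $p\in W$, the functions from $F$ keep their old values. Those from $F'\setminus E'$ are positive by hypothesis, and those from $E'$ by the choice of $M$. The points of $W'\times\{1\}$ are symmetric, so (T1) holds.

Suppose that none of the new functions decreases in the direction $(r,\tau)$. By symmetry assume $\tau\le0$. Then no member of $F$ decreases in the direction $r$, so $r=0$. Any member of $E$ now gives $\tau\ge0$, so $\tau=0$. This proves (T2).

Finally, let $(p,t)$ be an integer point at which all the new functions are nonnegative. Either $t\le0$ or $t\ge1$, and by symmetry we assume the former. Then $p\in P(F)$, so $p\in W$. If $t\le-1$, each $h\in E$ would have $h(p)\ge M$, which is impossible. Thus $t=0$, and (T3) holds. ∎

We apply the proposition repeatedly, shearing the second copy so that $E$ and $E'$ need only two members each. Only at the last step does the new variable enter every function.

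**Lemma 1.** *For each $n\ge2$ there are linearly independent linear forms $u_1,\dots,u_{n-1}$ in $z_1,\dots,z_{n-1}$, with integer coefficients, and a tight family of $2^n$ functions of $(x,z_1,\dots,z_{n-1})$, each of the form*

$$\pm u_j(z)+ax+c\qquad(a,c\in\mathbb Z).\tag{2}$$

*Each index $j$ is used by at least $2^{n-j}$ of the functions. The witnesses have $x$-coordinates $0,1,\dots,2^n-1$. All coefficients and witness coordinates have $O(n^3)$ bits.*

*Proof.* Put

$$A_1=1,\qquad A_{k+1}=9\cdot4^kA_k,\qquad B=2^{n+1}A_n,\qquad s_j=\sum_{1\le i<j}B^iz_i .$$

The coefficients of $s_j$ sum to at most $2B^{j-1}\le B^j/2$.

For $k=1,\dots,n-1$ we construct a tight family $F_k$ of $2^k$ functions of $(x,z_1,\dots,z_{k-1})$, with integer coefficients, which has the following properties.

(a) For each $j<k$, exactly $2^{k-j}$ members have the form $B^jz_j-s_j+ax+c$, with $|a|\le A_kB^j$. We say these have *type $j$*.

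(b) The remaining two members have the form $-s_k+ax+c$, with $|a|\le A_kB^{k-1}$. We say these have *type $k$*.

(c) The witnesses have $x$-coordinates $0,\dots,2^k-1$, and their other coordinates lie in $[0,A_k]$.

Start with $F_1=\{x,\,1-x\}$. Given $F_k$ with $k\le n-2$, write $q=2^k$ and $L=4qA_k$, and let $\mathbf 1$ be the all-ones vector in $\mathbb Z^{k-1}$. The map

$$\varphi(x,z)=\bigl(x+q,\ z+L(2x+1)\mathbf 1\bigr)$$

carries the integer lattice onto itself. So the functions $f'=f\circ\varphi^{-1}$, for $f\in F_k$, form a tight family $F'$ with witnesses $\varphi(p_f)$.

Let $f\in F_k$ have $x$-coefficient $a$, and let $\sigma$ be the sum of its $z$-coefficients. For $p=(x,z)$ we have

$$\begin{aligned}f(\varphi(p))&=f(p)+qa+L(2x+1)\sigma,\\ f'(p)&=f(p)-qa+L(2q-1-2x)\sigma.\end{aligned}\tag{3}$$

Suppose that $f$ has type $j<k$, so that $B^j/2\le\sigma\le B^j$. If $p$ is a witness of $F_k$, then $f(p)\ge0$ and $0\le x\le q-1$. Both values in (3) are therefore at least

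$$-qA_kB^j+LB^j/2>0.$$

Hence we may take $E$ to be the two members of type $k$, and $E'$ to be their copies.

By (3), $f'$ has the same $z$-coefficients as $f$, and its $x$-coefficient is $a-2L\sigma$. In absolute value this is at most $(A_k+2L)B^j$ for type $j<k$, and at most $(A_k+4L)B^{k-1}$ for type $k$. The $z$-coordinates of the witnesses of both families lie in $[0,A_k+2qL]$. Note that

$$A_k+4L\le A_k+2qL=(1+8q^2)A_k\le A_{k+1}.$$

Each $h\in E\cup E'$ vanishes at one of these $2q$ witnesses. Any two of them differ by less than $2q$ in $x$ and by at most $A_{k+1}$ in each $z_i$. So at all of them

$$|h|\le(2q+2)A_{k+1}B^{k-1}<B^k.$$

Apply the proposition with $t=z_k$ and $M=B^k$, and call the result $F_{k+1}$. The number of functions of each type $j<k$ has doubled. The members of $E$ now have $z$-part $B^kz_k-s_k$, and the members of $E'$ have $z$-part $-s_{k+1}$. Together with the bounds above, this gives (a), (b) and (c) for $k+1$.

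For the last step let $k=n-1$, and let $F'$ be the image of $F_k$ under the reflection and translation $(x,z)\mapsto(x+2^k,-z)$. Apply the proposition with $E=F_k$, $E'=F'$, $t=z_k$, and the least permitted $M$. Define $u_j$ to be the $z$-part of type $j$ in $F_k$, plus $Mz_k$. The functions from $F_k$ now have $z$-part $u_j$, and their copies have $z$-part $-u_j$. This gives (2), together with the stated counts and $x$-coordinates.

For $j<k$ we have

$$u_j-u_k=2B^jz_j+\sum_{j<i<k}B^iz_i .$$

If all the $u_j$ vanish, it follows in turn that $z_{k-1},\dots,z_1$ vanish, and then that $z_k=0$. So the forms are independent.

Since $\log B=O(n^2)$, the linear coefficients and witness coordinates of $F_{n-1}$ are at most $2^{O(n^3)}$ in absolute value. Each function vanishes at a witness, so a bound of the same form holds for the constant terms, for the last $M$, and for the final family. ∎

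## 2. The Proof of the Lower Bound

The upper bound which we are going to match is the following. The case $d=0$ is from [2, 4, 12], and the general case is from [7] and [1, Theorem 1.1].

**Theorem** (Doignon, Bell, Scarf; Hoffman; Averkov and Weismantel). *If finitely many convex subsets of $\mathbb R^{n+d}$ have no common point in $\mathbb Z^n\times\mathbb R^d$, then some $(d+1)2^n$ or fewer of them have no common point in $\mathbb Z^n\times\mathbb R^d$.*

If we could take $x,u_1,\dots,u_{n-1}$ as coordinates, the functions (2) would already have two variables each. That change of variables does not preserve the integer lattice, so we will approximate it. The next lemma says how much error is allowed.

**Lemma 2.** *Let $F$ be a tight family on $\mathbb R^n$ whose coefficients, including the constant terms, are integers of absolute value at most $H$. Put $R=n!\,(H+1)^n$ and $\rho=1/(4nR)$. Replace each $f\in F$ by a rational affine function $\tilde f$ which vanishes at $p_f$, and whose linear coefficients differ from those of $f$ by at most $\rho$. Then the new family $\tilde F$ is tight, with the same witnesses.*

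*Proof.* Let $Q$ be the set on which $f\ge-1$ for all $f\in F$. It has the same recession cone as $P(F)$, so it is bounded. Cramer's rule, applied to its vertices, shows that $Q\subseteq[-R,R]^n$. Since $\tilde f-f$ vanishes at $p_f\in Q$, we have

$$|\tilde f-f|\le 2nR\rho=\tfrac12\quad\text{on }Q.$$

For $g\ne f$ we have $g(p_f)\ge1$, so $\tilde g(p_f)>0$. This is (T1).

At a boundary point of $Q$ some $f$ equals $-1$, so some $\tilde f$ is negative. The convex set $P(\tilde F)$ thus contains points of $Q$ but avoids its boundary. Hence $P(\tilde F)\subseteq Q$, which gives (T2).

At an integer point of $P(\tilde F)$, each $f$ takes an integer value of at least $-1/2$. The point therefore lies in $P(F)$, which gives (T3). ∎

**Theorem 1.** *Let $G$ be a connected simple graph with vertices $y_1,\dots,y_n$, where $n\ge2$, and let $0<\varepsilon<1$. There is a set of $2^n$ constraints which is minimally unsatisfiable over the integers and has graph $G$. Each constraint has the form $y_i\le ay_j+c$, with $a,c$ rational and $|a-1|<\varepsilon$.*

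*Proof.* Renumber the vertices in order of nonincreasing distance from $y_n$, so that each $j<n$ has a neighbor $i>j$. Take the family of Lemma 1, and let $\rho$ be given by Lemma 2. Assign to each function with index $j$ a neighbor $i>j$, using every such neighbor at least once. This is possible because $n-j\le2^{n-j}$.

We will change the linear part of each function twice. Each change moves its coefficients, *in the original coordinates $(x,z)$*, by at most $\rho/2$.

*First change.* Let $U$ be the matrix with rows $u_1,\dots,u_{n-1}$, let $D=|\det U|$, and put $u_n=0$. For a positive integer $K$ define

$$w_j=\frac{u_j}{DK^j}\qquad(1\le j\le n).$$

In a function with index $j$ and assigned neighbor $i$, replace $u_j$ by

$$u_j-K^{j-i}u_i=DK^j(w_j-w_i).$$

Since $i>j$, the choice $K=8nRH$ makes the error at most $\rho/2$. The linear part is now

$$\lambda(w_j-w_i)+ax,\qquad \lambda=\pm DK^j.\tag{4}$$

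*The new coordinates.* Let $\mathbf d_1,\dots,\mathbf d_{n-1}$ be the basis of the hyperplane $x=0$ dual to $w_1,\dots,w_{n-1}$. These are integer vectors, because $DU^{-1}$ is an integer matrix.

Unimodular row operations bring the matrix with columns $\mathbf d_j$ to upper triangular form. So the integer lattice in this hyperplane has a basis $\mathbf b_1,\dots,\mathbf b_{n-1}$ such that each $\mathbf d_j$ is an integer combination of $\mathbf b_1,\dots,\mathbf b_j$. Let $\mathbf b_n$ be the unit vector in the $x$ direction. As in [14], for a positive integer $N$ put

$$\mathbf e_j=N\mathbf d_j+\mathbf b_{j+1}\quad(j<n),\qquad \mathbf e_n=\mathbf b_1 .$$

By induction on $j$, every $\mathbf b_j$ is an integer combination of the $\mathbf e$'s. They therefore form a basis of $\mathbb Z^n$. Let $v_1,\dots,v_n$ be the coordinates in this basis, and define

$$y_j=v_j+v_n\quad(j<n),\qquad y_n=v_n .$$

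A point has integer coordinates $(x,z)$ if and only if it has integer coordinates $y$.

*Second change.* As $N\to\infty$, the vectors $\mathbf e_1/N,\dots,\mathbf e_{n-1}/N,\mathbf b_n$ tend to $\mathbf d_1,\dots,\mathbf d_{n-1},\mathbf b_n$. For large $N$ they are a basis of $\mathbb R^n$, and their dual forms $\tilde w_1,\dots,\tilde w_{n-1},\tilde x$ tend to $w_1,\dots,w_{n-1},x$. Evaluating these forms on the $\mathbf e$'s gives

$$\tilde w_j=Nv_j+\beta_jv_n,\qquad \tilde x=\xi v_n,$$

where $\beta_j=\tilde w_j(\mathbf b_1)$ is bounded and $\xi=\tilde x(\mathbf b_1)$ tends to $0$.

Put $\gamma_j=N/(N-\beta_j)$ for $j<n$, and put $\gamma_n=1$ and $\tilde w_n=0$. Then $\gamma_j\to1$, and

$$\gamma_j\tilde w_j=N(\gamma_jy_j-y_n)\qquad(1\le j\le n).$$

Consequently, for all $i$ and $j$,

$$\begin{aligned}N(\gamma_jy_j-\gamma_iy_i)&=\gamma_j\tilde w_j-\gamma_i\tilde w_i&&\longrightarrow\ w_j-w_i,\\ \xi\gamma_iy_i&=\tilde x+\frac{\xi\gamma_i}{N}\tilde w_i&&\longrightarrow\ x,\end{aligned}\tag{5}$$

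where the convergence is coefficientwise in $(x,z)$. Substitute the left sides of (5) for their limits in (4). The result is

$$\lambda N\gamma_j\,(y_j-\alpha y_i),\qquad \alpha=\frac{\gamma_i}{\gamma_j}\Bigl(1-\frac{a\xi}{\lambda N}\Bigr)\longrightarrow1.\tag{6}$$

Choose $N$ so large that, for every function, this substitution causes an error of at most $\rho/2$, and both $\alpha$ and $1/\alpha$ differ from $1$ by less than $\varepsilon$.

Now choose the constant terms so that each function vanishes at its old witness. By Lemma 2 the resulting family is tight. For the appropriate $\delta>0$, the constraints $\tilde f\ge\delta$ therefore form a core with $2^n$ members. By (6), each can be written as $y_j\le\alpha y_i+c$ or as $y_i\le\alpha^{-1}y_j+c$. The pairs $\{i,j\}$ which occur are exactly the edges of $G$. ∎

The graph of a core must be connected, since otherwise its components could be satisfied separately. Thus the graphs of integer cores on $n\ge2$ variables are exactly the connected graphs, and for each of them the maximum size of a core is $2^n$.

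We record one more fact for Section 4. The witnesses have distinct $x$-coordinates, and $\xi y_n=\tilde x\to x$. So for large $N$ they also have distinct $y_n$-coordinates.

## 3. The Proof of the Coefficient Bound

The examples have exponentially many constraints, but each constraint has a short description.

**Theorem 2.** *In Theorem 1, the numerators and denominators of all coefficients can be taken to have length polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Call a rational number or matrix *short* if its entries have such polynomial length. Sums, products, determinants and inverses of short matrices of order at most $n$ are short. So is the unimodular matrix which brings a short nonsingular integer matrix to Hermite normal form [13, Chapters 3 and 5].

By Lemma 1, the witnesses and the numbers $H,R,\rho,D,K$ are short. Hence so are the $\lambda$'s and the vectors $\mathbf d_j$. Using the Hermite normal form for the triangularization, we may take the $\mathbf b_j$ to be short.

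It remains to bound $N$. Let $Y$ have columns $\mathbf d_1,\dots,\mathbf d_{n-1},\mathbf b_n$, and let $Z$ have columns $\mathbf b_2,\dots,\mathbf b_n,0$. The forms $\tilde w_j,\tilde x$ are the rows of $(Y+Z/N)^{-1}$. In the maximum row-sum norm, the geometric series gives

$$\bigl\|(Y+Z/N)^{-1}-Y^{-1}\bigr\|\le\frac{2\|Y^{-1}\|^2\|Z\|}{N}\qquad\text{if }N\ge2\|Y^{-1}\|\,\|Z\|.$$

So there is a short integer $C_1$ such that, for $N\ge C_1$, we have $|\beta_j|\le C_1$, and $\xi$ and the coefficients of $\tilde w_j-w_j$ and $\tilde x-x$ are at most $C_1/N$ in absolute value. For $N\ge2C_1$ we also have $|\gamma_j-1|\le2C_1/N$.

Substituting these bounds in (5) and (6) gives a short integer $C_2$ such that, for $N\ge C_2$, the error of the second change and the numbers $|\alpha-1|$ and $|\alpha^{-1}-1|$ are all at most $C_2/N$. Thus a short $N$ suffices.

The coefficients in (6), the $y$-coordinates of the witnesses, and the constant terms are then short. So is $\delta$, which is the value of one function at one witness. ∎

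Some growth of the coefficients is unavoidable. A core cannot contain two constraints with the same linear part, since one would imply the other. If the variables have integer coefficients of absolute value at most $\Delta$, a two-variable core on $n\ge2$ variables therefore has at most $\binom n2(2\Delta+1)^2$ members. Reaching $2^n$ thus requires coefficients with $\Omega(n)$ bits. For the fixed finite sets of coefficients which Nelson considers, the same argument gives cores of size $O(n^2)$.

## 4. The Mixed Case

Nelson's bound for real variables and Theorem 1 for integer variables are the two ends of a single formula.

**Theorem 3.** *For all $n,d\ge0$, the largest minimally unsatisfiable set of two-variable constraints on $n$ integer and $d$ real variables has exactly $(d+1)2^n$ members.*

We replace each constraint of an integer core by a chain of $d+1$ constraints through the real variables. All $2^n$ chains must share the same $d$ variables. To keep them from interfering, we build each chain from a different tangent to one parabola.

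*Proof.* The upper bound is the theorem quoted in Section 2. For $n=0$ it is attained by $1\le r_1\le\dots\le r_d\le0$, read as $1\le0$ when $d=0$.

Let $n\ge1$. If $n=1$, take the tight family $F=\{y_1,1-y_1\}$. Otherwise take the tight family $F$ from the proof of Theorem 1, with $G$ a star centered at $y_n$. This settles $d=0$, so assume $d\ge1$. After positive scaling, each $f\in F$ has the form

$$f=s_f\,(y_n-\theta_f),$$

where $s_f=\pm1$ and $\theta_f$ is an affine function of at most one variable, which is not $y_n$. Let $t_f$ be the $y_n$-coordinate of $p_f$. As noted in Section 2, we may assume that the $t_f$ are distinct.

Choose an integer $C>\max_f t_f^2$, and define the affine functions

$$T_f(t)=C-t^2+(t-t_f)^2 .$$

Then

$$T_g(t_f)>T_f(t_f)>0\qquad(g\ne f).\tag{7}$$

For a small rational $\eta>0$, the maps $h_f(t)=t+\eta s_fT_f(t)$ are affine and increasing. Write $h_f^i$ for the $i$th iterate of $h_f$. Introduce real variables $r_1,\dots,r_d$, and write $r_0$ for $y_n$. For each $f$ take the chain of $d+1$ two-variable constraints

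$$\begin{aligned}s_f\bigl(h_f(r_{i-1})-r_i\bigr)&>0\qquad(1\le i\le d),\\ s_f\bigl(h_f^{-d}(r_d)-\theta_f\bigr)&>0.\end{aligned}\tag{8}$$

Since $h_f$ is increasing, the first $d$ constraints imply $s_f(h_f^d(y_n)-r_d)>0$, and hence $s_f(y_n-h_f^{-d}(r_d))>0$. Adding the last constraint gives $f>0$. So the $(d+1)2^n$ constraints have no solution with integer $y$.

To prove minimality, fix $f$ and consider the point

$$y=p_f,\qquad r_i=h_f^i(t_f).\tag{9}$$

All $d+1$ left sides in the chain of $f$ vanish there. For $g\ne f$ and $i\le d$, the $i$th left side in the chain of $g$ equals

$$\eta\bigl(T_g(r_{i-1})-s_gs_fT_f(r_{i-1})\bigr).$$

As $\eta\to0$ we have $r_{i-1}\to t_f$, so by (7) the factor in parentheses has a positive limit. The last left side in the chain of $g$ tends to $g(p_f)>0$. Fix $\eta$ so small that, for every $f$, all constraints outside the chain of $f$ hold at (9).

Now delete the $i$th constraint in the chain of $f$, where $1\le i\le d+1$. Keep $y=p_f$, and let $\tau>0$. Choose $r_1,\dots,r_{i-1}$ in that order so that left sides $1,\dots,i-1$ of the chain equal $\tau$. Choose $r_d,\dots,r_i$ in that order so that left sides $d+1,\dots,i+1$ equal $\tau$. As $\tau\to0$ this point tends to (9). For small $\tau$ it therefore satisfies every constraint except the deleted one, and the set is minimally unsatisfiable. ∎

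Strict inequalities are not essential here. The proof of minimality uses only finitely many points, so "$>0$" in (8) can be replaced throughout by "$\ge\delta$" for a sufficiently small $\delta>0$. For background on Helly-type theorems, see [5].
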